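\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\frameit}[1]{\begin{center}\fbox{\begin{minipage}{.93\textwidth}#1\end{minipage}}\end{center}}

\title{Solving Zero-Sum Games from Scalar Payoffs at the Optimal Rate}
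\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players choose mixed strategies in an unknown $n\times n$ zero-sum game and observe a single number, the expected payoff. Rakhlin and Sridharan \cite{RS} asked how many such observations are needed to find an $\epsilon$-equilibrium, and gave a bound of $\tO(n/\epsilon)$. Recent first-order methods improve this to $\tO(n/\epsilon^{2/3})$. We prove that the answer is $\min\{n^2,\ n+\sqrt n/\epsilon\}$, up to logarithmic factors. In particular, accuracy $n^{-1/2}$ costs only as many numbers as polylogarithmically many gradients contain, although every first-order method needs about $n^{1/3}$ gradients to reach it. The algorithm is a version of Optimistic Mirror Descent whose iterates are tracked by sketches and are never computed in full. The matching lower bound holds for arbitrary adaptive linear measurements. Finally, we attain the optimal rate by uncoupled no-regret dynamics with one play per round, which answers an open problem of \cite{RS}.
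\end{abstract}

\section{Introduction}

Learning algorithms converge quickly in games because each player's losses are predictable. The usual results of this kind assume that a player sees the loss of each of her $n$ actions. When she sees only her own payoff, the standard remedy is to estimate the loss vector and to pay a factor of $n$ in the rate. We show that predictability makes most of this payment unnecessary. If the trajectory is stable on every time scale, a player need only find the few actions whose standing has changed, and she can find them with few observations.

Let $A\in[-1,1]^{n\times n}$ be unknown, and call the value $f^\top Ax$ at a chosen pair of mixed strategies an \emph{observation}. Rakhlin and Sridharan \cite[Section 4.2]{RS} asked how many observations it takes to find an $\epsilon$-equilibrium. Their algorithm uses $\tO(n/\epsilon)$, against $\tO(n/\epsilon^2)$ for the sampling method of Grigoriadis and Khachiyan \cite{GK}. The corresponding first-order question has recently been settled. Karmarkar, O'Carroll and Sidford \cite{KOS} showed that $\tO(\epsilon^{-2/3})$ payoff vectors suffice, and this is optimal for deterministic \cite{KS} and randomized \cite{WF} methods. Reading each vector coordinate by coordinate gives $\tO(n/\epsilon^{2/3})$ observations, the best previous bound that we know.

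Our main result is that the number of observations needed is, up to logarithmic factors,
$$
\min\left\{n^2,\ n+\frac{\sqrt n}{\epsilon}\right\}.
$$
This improves on $n/\epsilon^{2/3}$ by a power of $n$ whenever $\epsilon=n^{-a}$ with $0<a<3/2$. At $\epsilon=n^{-1/2}$, the three earlier bounds are $n^2$, $n^{3/2}$ and $n^{4/3}$, while the truth is $\tilde\Theta(n)$. In terms of rates, the best error after $T$ observations is constant until $T$ is about $n$. It then drops abruptly, and is of order $\sqrt n/T$ until $T$ is about $n^2$. So the $1/T$ dependence obtained in \cite{RS} is the correct one for scalar payoffs, although $T^{-3/2}$ is possible with payoff vectors.

The argument has three parts. First, we add anchors to Optimistic Mirror Descent, so that its regret bound controls the movement of the iterates on all dyadic time scales, and we convert this control into a bound on the cost of following the iterates. Second, we prove a matching lower bound by a reduction from Gaussian linear systems. Third, we turn the algorithm into learning dynamics. The dynamics of \cite{RS} use four plays per round, and whether a $1/T$-type rate is possible with one play was left open there. We obtain the rate $\tO(\sqrt n/T)$ with one play per round, for the strategies actually played, while keeping a $T^{-1/2}$ regret guarantee against arbitrary opponents.

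Throughout, $\tO$ and $\tilde\Theta$ hide powers of $\log n$ and $\log T$. All proofs are collected at the end of the paper.

\section{Optimistic Mirror Descent with Anchors}\label{sec:anchors}

We work in the open orthant $(0,\infty)^N$. Let $\cR$ be a strictly convex function whose gradient maps the orthant bijectively onto $\reals^N$, and let $\cD(u,z)=\cR(u)-\cR(z)-\inner{\nabla\cR(z),u-z}$ be its Bregman divergence. We call $\nabla\cR(z)$ the \emph{score} of $z$. As in \cite{RS}, the method has a primary sequence $z_t$, driven by a prediction $M_t$, and a secondary sequence $g_t$, driven by the loss vector $\nabla_t$.

Let $K=2^L$ be the smallest power of two with $K\ge N$, and put $g_s=\frac1N\one$ for $s\le0$. For each level $\ell\in\{0,\ldots,L\}$, divide the integers into the \emph{windows} $\{(j-1)2^\ell+1,\ldots,j2^\ell\}$. The \emph{anchor} $c_t^\ell$ is the point whose score is the average of $\nabla\cR(g_s)$ over the level-$\ell$ window preceding the one that contains $t$. In particular, $c^0_t=g_{t-1}$. The weights $\alpha_\ell=2^{-\ell-1}$ for $\ell<L$ and $\alpha_L=2^{-L}$ sum to one, and the updates are
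\begin{align}\label{eq:update}
\nabla\cR(z_t)=\sum_{\ell=0}^L\alpha_\ell\nabla\cR(c^\ell_t)-\eta M_t\ ,\qquad
\nabla\cR(g_t)=\sum_{\ell=0}^L\alpha_\ell\nabla\cR(c^\ell_t)-\eta\nabla_t\ .
\end{align}
Regularizing towards several centers in order to control movement is the idea of the prox multi-point method of \cite{KOS}. The following lemma adapts it to the optimistic setting.

\begin{lemma}\label{lem:anchors}
Let $V_t=\sum_{\ell=0}^L\alpha_\ell\,\cD(z_t,c^\ell_t)$. For any sequences $M_t,\nabla_t$, any $u\in(0,\infty)^N$ and any $\tau\ge0$,
$$
\eta\sum_{t=1}^\tau\inner{\nabla_t,z_t-u}+\cD(u,g_\tau)+\sum_{t=1}^\tau V_t\ \le\ \left(\frac L2+1\right)\cD(u,g_0)+\sum_{t=1}^\tau\cD(z_t,g_t)\ .
$$
\end{lemma}

The last sum measures the prediction error. In a zero-sum game, the players' total regret against an equilibrium is nonnegative. Good predictions will therefore make $\sum_tV_t$ polylogarithmic.

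We want this to constrain the coordinates of very small weight too, since these may later become large. Entropy alone nearly ignores them, so we replace it by a logarithmic barrier below $1/N$. A related combination is used for bandits in \cite{BCL}. Define
$$
\varphi(\theta)=\begin{cases}e^\theta/N&\text{if }\theta\ge0,\\ 1/(N(1-\theta))&\text{if }\theta\le0,\end{cases}
\qquad\qquad \cR(z)=\sum_{i=1}^N\int_{1/N}^{z(i)}\varphi^{-1}(s)\,ds\ .
$$
A coordinate with score $\theta$ has value $\varphi(\theta)$. The divergence is a sum over coordinates, and we also write $\cD$ for its scalar version.

\begin{lemma}\label{lem:reg}
The function $\varphi$ is convex. Let $a=\varphi(\theta)$, $b=\varphi(\theta+\Delta)$ and $\kappa=\min\{1,Na\}$. Then:
\begin{enumerate}
\item[(i)] $\cD(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}}\ge\frac b2-a$, and $\cD(a,b)\ge\frac1{eN}\min\{1,\log^2(a/b)\}$.
\item[(ii)] If $|\Delta|\le1$, then $b\le ea$ and $\cD(a,b)\le a\Delta^2$.
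\item[(iii)] $|\log(b/a)|\ge\log(1+\kappa|\Delta|)$. If $\kappa|\Delta|\le\frac12$, then also $|\log(b/a)|\le2\kappa|\Delta|$.
\item[(iv)] $\cD(a,1/N)$ is at most $a\log(Na)$ if $a\ge1/N$, and at most $\frac1N\log\frac1{Na}$ otherwise.
\end{enumerate}
\end{lemma}

\section{Tracking Implicit Iterates}\label{sec:track}

In our application the scores are unknown, but we can measure them. A \emph{probe} returns $\inner{v,\theta}$, where $v$ is a vector of our choice and $\theta$ is a score or a difference of two scores. One probe suffices to \emph{read} one coordinate of a point. Reading all the iterates would take $NT$ probes, so we settle for approximations.

Write $w\approx_\nu c$ if $|\log(w(i)/c(i))|\le\nu$ for all $i$, and let
$$
\rho(c,c')=\sum_i\min\left\{1,\ \log^2\frac{c(i)}{c'(i)}\right\}.
$$
The procedure below turns an approximation of $c$ into an approximation of $c'$, at a cost governed by $\rho(c,c')$. It is a heavy-hitter sketch in the spirit of \cite{CCF}. Sketching changes over groups of iterations is also used in interior point methods \cite{BLSS}.

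\frameit{
{\bf Track}$(w;\,c\to c')$. Let $\gamma=\frac1{20(L+1)}$ and $k=\lceil C\log(N/\delta)\rceil$, with $C$ a large constant. Define the unknown vector
$$h(i)=\min\{1,Nw(i)\}\cdot[\nabla\cR(c')-\nabla\cR(c)]_i\ .$$
\begin{enumerate}
\item For $q=\frac12,\frac14,\ldots$, make $k/q$ independent probes $Y=\inner{s,h}$. The coordinates of $s$ are independent, equal to each of $\pm1$ with probability $q/2$ and to $0$ otherwise. Stop once at most $1/12$ of these probes have $|Y|>\gamma$, or once $q\le\frac1{24N}$.
\item Let $\hat h(i)$ be a median of $s(i)Y$ over the probes of the last batch with $s(i)\ne0$ (zero if there are none).
\item If $|\hat h(i)|>2\gamma$, read $c'(i)$ and set $w'(i)=c'(i)$. Otherwise set $w'(i)=w(i)$. Return $w'$.
\end{enumerate}}

\begin{lemma}\label{lem:track}
Let $c,c'$ be positive vectors with at most $N$ coordinates, and let $w\approx_\nu c$ with $\nu\le1$. With probability at least $1-\delta$, Track makes $\cO\big(L^2\log(N/\delta)(1+\rho(c,c'))\big)$ probes and returns $w'\approx_{\nu+1/(L+1)}c'$.
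\end{lemma}

We say that a call \emph{succeeds} if both conclusions hold. The calls are chained along the anchors. At step $t$, the \emph{tracking scheme} does the following:
\begin{itemize}
\item If $t$ begins a level-$L$ window, read all of $c^L_t$ and set $w^L=c_t^L$.
\item For $\ell=L-1,\ldots,0$, if $t$ begins a level-$\ell$ window, set $w^\ell=\mathrm{Track}(w^{\ell+1};\,c_t^{\ell+1}\to c_t^\ell)$.
\item Set $w_t=\mathrm{Track}(w^0;\,c^0_t\to z_t)$.
\end{itemize}

\begin{corollary}\label{cor:chain}
If all calls up to and including step $t$ succeed, then $w_t\approx_1z_t$. If $T$ is a multiple of $K$, the first $T$ steps make at most $3T$ calls. If all of these succeed, the total number of probes is
$$
\cO\Big(L^2\log(N/\delta)\Big(T+N\sum_{t=1}^TV_t\Big)\Big).
$$
The same holds if the scheme is run on a fixed subset of the coordinates.
\end{corollary}

Thus the movement terms in Lemma~\ref{lem:anchors} pay for the information needed to run the method. When $\sum_tV_t$ is polylogarithmic, all $NT$ coordinates of the trajectory are learned within a factor $e$ from $\tO(T)$ probes.

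\section{Zero-sum Game with Scalar Payoffs}\label{sec:game}

Player I chooses $f$ in the simplex $\Delta_n$ to minimize $f^\top Ax$, and Player II chooses $x\in\Delta_n$ to maximize it. A player with fewer actions can duplicate some, so $n\ge2$ need only be a common upper bound. A pair is an $\epsilon$-equilibrium if
$$
\gap(f,x)=\max_j\,[A^\top f]_j-\min_i\,[Ax]_i\ \le\ \epsilon\ .
$$
Let $Q(n,\epsilon)$ be the least number of adaptively chosen observations with which a randomized algorithm finds an $\epsilon$-equilibrium, with probability at least $2/3$, for every $A\in[-1,1]^{n\times n}$. As in \cite{RS}, observations are exact.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $0<\epsilon\le1/10$,
$$
Q(n,\epsilon)=\tilde\Theta\left(\min\left\{n^2,\ n+\frac{\sqrt n}\epsilon\right\}\right),
$$
where the hidden factors are powers of $\log n$.
\end{theorem}

We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

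\subsection{The Algorithm}\label{sec:upper}

Normalizing a strategy would require reading all of its coordinates. We avoid this by giving each player a private Lagrange multiplier. Let $N=2n+2$ and $z=(f,a,x,b)$, where $(f,a)\in\reals^n\times\reals$ is the \emph{block} of Player I and $(x,b)$ is that of Player II. Let $Pf=f+(1-\one^\top f)e_1$, a vector whose coordinates sum to one. Define
$$
F(z)=\Big((I-\one e_1^\top)A\,Px+a\one,\quad 1-\one^\top f,\quad -(I-\one e_1^\top)A^\top Pf+b\one,\quad 1-\one^\top x\Big).
$$
Let $U=\Delta_n\times[0,2]\times\Delta_n\times[0,2]$ and $\err(z)=\max_{u\in U}\inner{F(u),z-u}$. For $f\ge0$, let $f^\circ=Pf$ if $\one^\top f\le1$, and $f^\circ=f/\one^\top f$ otherwise. In both cases $f^\circ\in\Delta_n$.

\begin{lemma}\label{lem:lift}
The operator $F$ has the following properties.
\begin{enumerate}
\item[(i)] $F(z)=Jz+F(0)$, where $J$ is skew-symmetric with entries in $[-4,4]$ and $\norm{F(0)}_\infty\le2$.
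\item[(ii)] There is $z^*\in U$ with $\inner{F(z),z-z^*}\ge0$ for all $z\ge0$.
\item[(iii)] $\gap(f^\circ,x^\circ)\le\err(z)$ for all $z=(f,a,x,b)\ge0$.
\item[(iv)] If $\theta$ is a known linear combination of values of $F$ at known points, and $v$ is supported on one block, then $\inner{v,\theta}$ can be computed from four observations.
\end{enumerate}
\end{lemma}

Our prediction is the value of $F$ at the slowest anchor, and we correct it by sampling from the difference between the iterate and this anchor. This is the variance reduction of Carmon et al.\ \cite{CJST}, in a form close to that of Alacaoglu and Malitsky \cite{AM}. Those methods also take about $n+\sqrt n/\epsilon$ steps, but each step reads a whole row and a whole column of $A$. The tracking scheme reduces the average cost of a step to $\tO(1)$ observations.

Let $T$ be a multiple of $K$, and set
$$
\Lambda=\left(\frac L2+1\right)\big(7\log(7N)+\log T\big)+1,\qquad W=100\Lambda,\qquad \eta=\frac1{200W\sqrt K},\qquad\delta=\frac1{240T}\ .
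$$

\frameit{
For $t=1,\ldots,T$, writing $c=c_t^L$:
\begin{enumerate}
\item {\bf Predict.} Set $M_t=F(c)$. This defines $z_t$ through \eqref{eq:update}.
\item {\bf Track.} Run step $t$ of the tracking scheme on each block separately, obtaining $c$ and $w_t$.
\item {\bf Sample.} In each block, draw one index $i$ with probability $\omega(i)$ proportional to $w_t(i)+c(i)$, and read $z_t(i)$. Set
$$\hat z_t=c+\sum_{i\text{ drawn}}\frac{z_t(i)-c(i)}{\omega(i)}\,e_i\ ,\qquad\nabla_t=F(\hat z_t)\ .$$
This defines $g_t$ through \eqref{eq:update}.
\item {\bf Accumulate.} For each $i$, let $m_t(i)=c(i)$ if $|\log(w_t(i)/c(i))|\le2$, and $m_t(i)=w_t(i)$ otherwise. For each mark of coordinate $i$ in the interval $\big[\sum_{s<t}m_s(i),\ \sum_{s\le t}m_s(i)\big)$, read $z_t(i)$ and add $z_t(i)/m_t(i)$ to $S(i)$.
\end{enumerate}
Initially $S=0$. The \emph{marks} of each coordinate are independent uniform points, one in each of $[0,1),[1,2),\ldots$\\
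At the end, write $S/T=(f,a,x,b)$ and return $(f^\circ,x^\circ)$.}

The vectors $M_t$ and $\nabla_t$ are never evaluated. Since $\nabla\cR(g_0)=0$, every score is a linear combination of values of $F$ at points that are known by the time the score is probed. By Lemma~\ref{lem:lift}(iv), each probe costs four observations. The last step is needed because the average of the $z_t$ is unknown, while the average of the $\hat z_t$ may have negative coordinates. It gives an estimate that is nonnegative, unbiased and of small variance.

\begin{proposition}\label{prop:upper}
With probability at least $3/4$, the algorithm makes $\cO(T\log^5(nT))$ observations and returns a pair with
$$
\gap(f^\circ,x^\circ)=\cO\left(\frac{\sqrt n\,\log^4(nT)}T\right).
$$
\end{proposition}

\subsection{The Lower Bound}\label{sec:lower}

We allow the algorithm to make arbitrary \emph{linear measurements} $\sum_{i,j}X_{ij}A_{ij}$, with $X$ chosen adaptively. An observation is the special case $X=fx^\top$.

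\begin{proposition}\label{prop:lower}
Let $n$ be sufficiently large and $0<\epsilon\le1/10$. Any randomized algorithm that finds an $\epsilon$-equilibrium of every $A\in[-1,1]^{n\times n}$ with probability at least $2/3$ needs
$$
\Omega\left(\frac{\min\{n^2,\ n+\sqrt n/\epsilon\}}{\log^4n}\right)
$$
linear measurements.
\end{proposition}

We use a game solver of accuracy $\epsilon$ to implement proximal steps for a Gaussian linear system. About $1+\epsilon n^{3/2}$ such steps solve the system, and the next lemma says that they must cost about $n^2$ measurements in total.

\begin{lemma}\label{lem:gauss}
Let $G\in\reals^{d\times d}$ and $b\in\reals^d$ have independent standard Gaussian entries. An algorithm is given $b$, makes at most $d^2/13$ adaptive linear measurements of $G$, and outputs $y$. Then, uniformly over such algorithms,
$$
\Prob\left(\norm y_2\le d^2\ \text{ and }\ \norm{Gy-b}_2\le d^{-14}\right)\to0\qquad\text{as }d\to\infty\ .
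$$
\end{lemma}

The route through the smallest singular value follows Braverman et al.\ \cite{BHSW} and Wu and Fang \cite{WF}, who treat matrix-vector products. The latter also encode a linear system as a game by means of a rotation. Over finite fields, quadratic lower bounds for vector-matrix-vector queries appear in \cite{RWZ,CHL}. General measurements need not leave an unexplored Gaussian submatrix, so we argue through the sign of the determinant, which Childs \cite{Childs} also studies in the matrix-vector model.

\section{Uncoupled Dynamics with One Play per Round}\label{sec:dyn}

We now separate the players. On round $t=1,\ldots,T$ they simultaneously choose $f_t$ and $x_t$, and each observes only $f_t^\top Ax_t$. A player knows $n$, $T$ and her own role, and has private randomness. She never sees $A$ or the opponent's strategy. The regret of Player I is $\frac1T\sum_tf_t^\top Ax_t-\min_f\frac1T\sum_tf^\top Ax_t$, and that of Player II is defined symmetrically.

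The algorithm of Section~\ref{sec:upper} splits along the two blocks. While one player probes, the other plays mixtures built from her own past points. The number of probes is not fixed in advance, so the prober uses her choice of strategy to indicate whether she has finished. These \emph{turn-taking signals} are the only messages.

\begin{theorem}\label{thm:dyn}
For all $n,T\ge2$ there are algorithms for the two players, making one play per round, such that for every $A$ each of the following holds with probability at least $1-1/T$.
\begin{enumerate}
\item[(i)] If both players follow their algorithms, then on every round $t$ after the first $\tO(n)$,
$$\gap(f_t,x_t)=\tO\left(\frac{\sqrt n}t\right).$$
Moreover, each player has regret $\tO(n/T)$.
\item[(ii)] A player who follows her algorithm has regret $\tO(n/\sqrt T)$ against an arbitrary adaptive opponent.
\end{enumerate}
Without turn-taking signals, the same statements hold with $n/t$ in place of $\sqrt n/t$.
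\end{theorem}

Either version answers the one-play question of \cite{RS}. By Proposition~\ref{prop:lower}, the rate in (i) is optimal up to logarithmic factors until $t$ is nearly $n^2$, even for players who communicate freely.

Two familiar devices enter the proof. The players stay close to their current solution and recover other payoffs by linearity, as in \cite{RS,CLWZ}. They also switch to a safe algorithm when the opponent deviates, as in \cite{DDK}. Since a player cannot compute her regret from scalar payoffs, she detects deviations by rare random audits.

\section{Discussion}

We have determined the number of scalar payoffs needed to solve a zero-sum game, up to logarithmic factors. The upper bound rests on a second use of predictability: the movement terms that make optimistic methods fast also bound the cost of finding out what changed. This may be useful for other problems in which gradients are accessible only through linear measurements.

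Several questions remain. For an $n\times m$ game with $m\le n$ our upper bound applies, but we do not know whether $\sqrt n/\epsilon$ can be replaced by $\sqrt m/\epsilon$. Our players keep logarithmically many anchors, whereas strong uncoupling in the sense of \cite{DDK} allows only a constant number of stored vectors. Theorem~\ref{thm:dyn}(ii) matches the worst case of the regret bound in \cite[Lemma 7]{RS}, but unlike that bound it does not improve when the opponent moves slowly. Finally, with three or more players a combination of past profiles is no longer a product of mixed strategies, and we do not know how to implement probes cheaply.

\appendix
\section*{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:anchors}}]
The case $\tau=0$ is trivial, so let $\tau\ge1$. For any four points, the definition of $\cD$ gives
$$
\inner{\nabla\cR(c)-\nabla\cR(g),z-u}=\cD(u,c)-\cD(u,g)-\cD(z,c)+\cD(z,g)\ .
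$$
Apply this with $c=c_t^\ell$, $g=g_t$ and $z=z_t$, and average with the weights $\alpha_\ell$. Writing $d_s=\cD(u,g_s)$, we get from \eqref{eq:update} that
\begin{align}\label{eq:onestep}
\eta\inner{\nabla_t,z_t-u}=\sum_\ell\alpha_\ell\,\cD(u,c^\ell_t)-d_t-V_t+\cD(z_t,g_t)\ .
\end{align}
If $c$ has score $\theta$, then $\cD(u,c)=\cR(u)+\cR^*(\theta)-\inner{\theta,u}$, which is convex in $\theta$. Hence $\cD(u,c_t^\ell)$ is at most the average of $d_s$ over the preceding level-$\ell$ window. Each window is used by at most $2^\ell$ steps $t\le\tau$, and all the windows used end before $\tau$. Therefore
$$
\sum_{t=1}^\tau\cD(u,c^\ell_t)\le2^\ell d_0+\sum_{s=1}^{\tau-1}d_s\ .
$$
Now sum \eqref{eq:onestep} over $t$, and use $\sum_\ell\alpha_\ell=1$ and $\sum_\ell\alpha_\ell2^\ell=L/2+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
We have
\begin{align}\label{eq:logder}
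(\log\varphi)'(s)=\min\{1,N\varphi(s)\}=\frac1{1+\max\{0,-s\}}\ .
\end{align}
So $\varphi'$ is increasing and $\varphi$ is convex.

(i) By \eqref{eq:logder}, the scalar regularizer has second derivative $\max\{1/z,\,1/(Nz^2)\}$ at $z$. The bound $1/z$ and Taylor's theorem give the first inequality. The second follows by expanding the square when $b\ge a$, and is trivial otherwise. The bound $1/(Nz^2)$ gives $\cD(a,b)\ge(e^s-1-s)/N$ with $s=\log(a/b)$. Finally, $e^s-1-s\ge\min\{1,s^2\}/e$ for all $s$.

(ii) The function $\log\varphi$ is $1$-Lipschitz. This gives $b\le ea$, and also
$$
\cD(a,b)=\int_\theta^{\theta+\Delta}(\varphi(s)-a)\,ds\le a\big(e^{|\Delta|}-1-|\Delta|\big)\le a\Delta^2\ .
$$

(iii) The denominator in \eqref{eq:logder} is $1$-Lipschitz and equals $1/\kappa$ at $\theta$. So $|\log(b/a)|\ge\int_0^{|\Delta|}(1/\kappa+s)^{-1}ds=\log(1+\kappa|\Delta|)$. If $\kappa|\Delta|\le1/2$, the denominator stays at least $1/(2\kappa)$ between $\theta$ and $\theta+\Delta$, which gives the upper bound.

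(iv) We have $\cD(a,1/N)=\int_{1/N}^a\varphi^{-1}(s)\,ds$. The integrand is $\log(Ns)$ above $1/N$ and $1-1/(Ns)$ below it. Both bounds follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:track}}]
Let $\Delta=\nabla\cR(c')-\nabla\cR(c)$, $\kappa_i=\min\{1,Nc(i)\}$ and $\rho=\rho(c,c')$. Since $\nu\le1$, the numbers $|h(i)|$ and $\kappa_i|\Delta(i)|$ are within a factor $e$ of each other. By Lemma~\ref{lem:reg}(iii) and the inequality $\log(1+s)\ge(\log2)\min\{1,s\}$,
$$
\sum_i\min\{1,h(i)^2\}\le(e/\log2)^2\rho\le16\rho\ .
$$
Call $i$ \emph{large} if $|h(i)|>\gamma$, and let $\pi(q)=\Prob(|Y|>\gamma)$ for a probe at rate $q$. A union bound for the large coordinates and Chebyshev's inequality for the others give
\begin{align}\label{eq:loud}
\pi(q)\le q\sum_i\min\{1,h(i)^2/\gamma^2\}\le q\min\{N,\,16\rho/\gamma^2\}\ .
\end{align}

Consider a rate with $\pi(q)\le1/8$. We make two observations. First, fewer than $1/q$ coordinates are large. Otherwise some large coordinate has $s(i)\neq0$ with probability at least $1-1/e$. Given the support of $s$ and the other signs, at least one choice of its sign makes $|Y|>\gamma$. This would give $\pi(q)\ge(1-1/e)/2>1/8$.

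Second, $Y-s(i)h(i)$ is independent of $s(i)$, and equals $Y$ when $s(i)=0$. So it exceeds $\gamma$ in absolute value with probability at most $\pi(q)/(1-q)\le1/4$. By Chernoff's bound, except with probability $2e^{-\Omega(k)}$, at least $k/2$ probes of the batch have $s(i)\ne0$, and more than half of these satisfy $|s(i)Y-h(i)|\le\gamma$.

There are $\cO(\log N)$ possible rates. Thus, for $C$ large, the following holds with probability at least $1-\delta$. At every rate, the fraction of probes with $|Y|>\gamma$ is within $1/24$ of $\pi(q)$. At every rate with $\pi(q)\le1/8$, all the medians are within $\gamma$ of the true values.

On this event, the procedure stops no later than the first rate with $\pi(q)\le1/24$. By \eqref{eq:loud}, the final rate satisfies $\pi(q)\le1/8$ and $1/q=\cO(1+\rho/\gamma^2)$. The batches use at most $2k/q$ probes. Every coordinate that is read is large, so fewer than $1/q$ are read. This proves the bound on the cost.

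A coordinate that is read is exact. Any other coordinate has $|h(i)|\le3\gamma$, and hence $\kappa_i|\Delta(i)|\le3e\gamma\le1/2$. Lemma~\ref{lem:reg}(iii) then gives $|\log(c'(i)/c(i))|\le6e\gamma\le1/(L+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:chain}}]
The anchors $c_t^\ell$ and $c_t^{\ell+1}$ are constant on each level-$\ell$ window. By downward induction on $\ell$, we have $w^\ell\approx_{(L-\ell)/(L+1)}c_t^\ell$, and so $w_t\approx_1z_t$. The number of calls is $T+\sum_{\ell<L}T/2^\ell\le3T$. Reading the slowest anchors takes $NT/K\le T$ probes.

The function $\sqrt\rho$ is a metric, and $\rho\le eN\cD$ by Lemma~\ref{lem:reg}(i). For a level-$\ell$ window $I$, apply the triangle inequality through $z_t$ and average over $t\in I$. The anchors of this window satisfy
$$
\rho(c^{\ell+1},c^\ell)\le\frac{2eN}{2^\ell}\sum_{t\in I}\left(\cD(z_t,c_t^{\ell+1})+\cD(z_t,c_t^\ell)\right)\le8eN\sum_{t\in I}\left(\alpha_{\ell+1}\cD(z_t,c_t^{\ell+1})+\alpha_\ell\cD(z_t,c_t^\ell)\right).
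$$
Also $\rho(c_t^0,z_t)\le2eN\alpha_0\cD(z_t,c_t^0)$. The values of $\rho$ over all calls therefore sum to $\cO(N\sum_tV_t)$, and Lemma~\ref{lem:track} gives the claim. Restricting to a subset of the coordinates only decreases $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The lower bound follows from Proposition~\ref{prop:lower}. Reading $A$ takes $n^2$ observations, which gives the upper bound for $\epsilon<n^{-3/2}$. Otherwise apply Proposition~\ref{prop:upper} with $T$ the smallest multiple of $K$ above $C\sqrt n\log^4(n)/\epsilon$, for a large constant $C$. Stop the algorithm if it exceeds the stated number of observations.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lift}}]
(i) The entry of $J$ in row $f(i)$ and column $x(j)$ is $(e_i-e_1)^\top A(e_j-e_1)$, and the transposed entry is its negative. The entries in positions $(f(i),a)$ and $(x(j),b)$ are $1$, and the transposed entries are $-1$. All other entries vanish. The bound on $F(0)$ follows from $P0=e_1$. Skew-symmetry gives
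\begin{align}\label{eq:skew}
\inner{F(z),z-u}=\inner{F(u),z-u}\qquad\text{for all }z,u.
\end{align}

(ii) Let $(f^*,x^*)$ be an equilibrium with value $v$. Put $a^*=[Ax^*]_1-v$ and $b^*=v-[A^\top f^*]_1$, both of which lie in $[0,2]$. For $z^*=(f^*,a^*,x^*,b^*)$ we have $F(z^*)=(Ax^*-v\one,\,0,\,v\one-A^\top f^*,\,0)\ge0$ and $\inner{F(z^*),z^*}=0$. Now use \eqref{eq:skew}.

(iii) For $u=(p,a',q,b')\in U$, direct substitution gives
$$
\inner{F(u),z-u}=(Pf)^\top Aq-p^\top A\,Px+a'(\one^\top f-1)+b'(\one^\top x-1)\ .
$$
We have $\norm{f^\circ-Pf}_1\le2\max\{0,\one^\top f-1\}$, and likewise for $x$. So the maximum over $a',b'\in[0,2]$ is at least $(f^\circ)^\top Aq-p^\top Ax^\circ$. It remains to maximize over $p$ and $q$.

(iv) Let $\theta=\sum_k\lambda_kF(f_k,a_k,x_k,b_k)$. By symmetry, take $v=(v_f,v_a,0,0)$. Then
\begin{align}\label{eq:probe}
\inner{v,\theta}=\big(v_f-(\one^\top v_f)e_1\big)^\top A\Big(\sum_k\lambda_kPx_k\Big)+\sum_k\lambda_k\Big(a_k\one^\top v_f+v_a(1-\one^\top f_k)\Big).
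\end{align}
The second term is known. Every vector in $\reals^n$ is a linear combination of two mixed strategies, so four observations determine the first term.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
We use the standard fact that martingale differences $\xi_t$ in $\reals^k$ satisfy
\begin{align}\label{eq:type}
\En\Big\|\sum_t\xi_t\Big\|_\infty^2\le e^2(1+\log k)\sum_t\En\norm{\xi_t}^2_\infty\ .
\end{align}
It follows from $\En\|\sum_t\xi_t\|_p^2\le(p-1)\sum_t\En\|\xi_t\|_p^2$ with $p=2+\log k$; see \cite{JN}.

The marks do not affect the trajectory, so we ignore them until the last part of the proof. Let $\En_t$ denote expectation conditional on everything that precedes the draws in the Sample step at time $t$. Let $E_t$ be the event that all calls to Track at times $1,\ldots,t$ succeed and that $\norm{g_s}_1\le W$ for all $s<t$. These events are decreasing, and $E_t$ is determined before the draws at time $t$. Let $\tau$ be the last $t\le T$ for which $E_t$ holds, with $\tau=0$ if there is none.

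\medskip\noindent\textbf{One step.}
Assume $E_t$ and write $c=c_t^L$. The score of $c$ and the vector $\sum_\ell\alpha_\ell\nabla\cR(c_t^\ell)$ are convex combinations of the scores of $g_s$, $s<t$. Since $\varphi$ is convex, both correspond to points of $\ell_1$ norm at most $W$. Hence $\norm{M_t}_\infty\le4W+2\le5W\le1/\eta$, and Lemma~\ref{lem:reg}(ii) gives $\norm{z_t}_1\le eW$. Since $w_t\approx_1z_t$,
$$
\norm{w_t+c}_1\le(e^2+1)W\le9W\ ,\qquad\omega(i)\ge\frac{\max\{z_t(i),c(i)\}}{25W}\ .
$$
It follows that $\norm{\hat z_t-c}_1\le50W$. By Lemma~\ref{lem:reg}(i) and $\alpha_L=1/K$,
$$
\En_t\norm{\hat z_t-c}_1^2\le2\sum_i\frac{(z_t(i)-c(i))^2}{\omega(i)}\le100W\,\cD(z_t,c)\le100WKV_t\ .
$$
Now $\En_t\hat z_t=z_t$, the map $F$ is affine, and $\norm{\nabla_t-M_t}_\infty\le4\norm{\hat z_t-c}_1$. With our choice of $\eta$ and $K\ge8$, we obtain
\begin{align}\label{eq:var}
\En_t\nabla_t=F(z_t),\qquad\eta\norm{\nabla_t}_\infty\le1,\qquad\eta\norm{\nabla_t-M_t}_\infty\le1,\qquad\eta^2\,\En_t\norm{\nabla_t-M_t}^2_\infty\le\frac{V_t}{25W}\ .
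\end{align}
The scores of $z_t$ and $g_t$ differ by $\eta(\nabla_t-M_t)$. So Lemma~\ref{lem:reg}(ii) gives
\begin{align}\label{eq:absorb}
\En_t\cD(z_t,g_t)\le eW\cdot\frac{V_t}{25W}\le\frac{V_t}2\ .
\end{align}
By \eqref{eq:var}, all scores up to time $\tau$ are bounded by $T$, so the expectations below are finite.

\medskip\noindent\textbf{Total movement.}
For $u\in U$ let $u^+=u+\frac1{NT}\one$. Then $\norm{u^+}_1\le7$, and Lemma~\ref{lem:reg}(iv) gives $\cD(u^+,g_0)\le7\log(7N)+\log T$. By \eqref{eq:var}, $\eta|\inner{\nabla_t,u^+-u}|\le1/T$ for $t\le\tau$. Applying Lemma~\ref{lem:anchors} to $u^+$, we find that for all $u\in U$ simultaneously,
\begin{align}\label{eq:master}
\eta\sum_{t\le\tau}\inner{\nabla_t,z_t-u}+\cD(u^+,g_\tau)+\sum_{t\le\tau}V_t\le\Lambda+\sum_{t\le\tau}\cD(z_t,g_t)\ .
\end{align}
Take $u=z^*$. Since $\{t\le\tau\}=E_t$, the first sum has nonnegative expectation by \eqref{eq:var} and Lemma~\ref{lem:lift}(ii). Together with \eqref{eq:absorb}, this yields
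\begin{align}\label{eq:move}
\En\,\cD((z^*)^+,g_\tau)\le\Lambda,\qquad\En\sum_{t\le\tau}V_t\le2\Lambda,\qquad\En\sum_{t\le\tau}\cD(z_t,g_t)\le\Lambda\ .
\end{align}
If $\tau<T$, then either some call fails or $\norm{g_\tau}_1>W$. There are at most $6T$ calls, and the first one to fail has a valid input. So the former has probability at most $6T\delta=1/40$. In the latter case, Lemma~\ref{lem:reg}(i) gives $\cD((z^*)^+,g_\tau)\ge W/2-7\ge40\Lambda$, which has probability at most $1/40$ by \eqref{eq:move}. Thus $\Prob(\tau<T)\le1/20$.

\medskip\noindent\textbf{The average iterate.}
Let $\bar z=\frac1T\sum_tz_t$, and let $\xi_t=\nabla_t-F(z_t)$ on $E_t$ and $\xi_t=0$ otherwise. These are martingale differences. By \eqref{eq:var} and \eqref{eq:move},
$$\eta^2\sum_t\En\norm{\xi_t}_\infty^2\le\frac{4\cdot2\Lambda}{25W}\le1\ .$$
On the event $\tau=T$, we combine \eqref{eq:skew}, \eqref{eq:master} and $\norm u_1\le6$ to get
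$$
\eta T\,\err(\bar z)\le\Lambda+\sum_{t\le\tau}\cD(z_t,g_t)+\eta\Big|\sum_t\inner{\xi_t,z_t}\Big|+6\eta\Big\|\sum_t\xi_t\Big\|_\infty\ .
$$
The last three terms are nonnegative. Their expectations are at most $\Lambda$, $eW$ and $\cO(\sqrt{\log N})$, by \eqref{eq:move}, orthogonality of martingale differences, and \eqref{eq:type}, respectively. Hence
\begin{align}\label{eq:avg}
\En\left[\err(\bar z)\,1_{\{\tau=T\}}\right]=\cO\left(\frac\Lambda{\eta T}\right)=\cO\left(\frac{\Lambda^2\sqrt n}T\right).
\end{align}

\medskip\noindent\textbf{The output.}
Condition on a trajectory with $\tau=T$. We claim that, for all $t$ and $i$,
\begin{align}\label{eq:proxy}
\frac{(z_t(i)-m_t(i))^2}{m_t(i)}\le41\,\cD(z_t(i),c_t^L(i))\ .
\end{align}
Drop the indices. If $|\log(w/c)|\le2$, then $m=c$ and $\max\{z,c\}\le e^3c$, so the left side is at most $2e^3\cD(z,c)$. Otherwise $m=w$ and $|\log(z/c)|\ge1$. Then $\cD(z,c)\ge(1-1/e)^2z/2\ge z/6$, while the left side equals $z(z/w+w/z-2)\le2z$. This proves \eqref{eq:proxy}.

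Fix $i$. Let $\psi$ be the function on $[0,\infty)$ that equals $z_t(i)/m_t(i)$ on the $t$-th interval of the Accumulate step, and vanishes beyond the last one. Then $S(i)$ is the sum of $\psi$ over the marks, so $\En S(i)=\int\psi=T\bar z(i)$. The mark in $[j,j+1)$ contributes variance at most $\int_j^{j+1}(\psi-1)^2$, and contributes none if this cell lies beyond the last interval. At most one cell is partly covered. By \eqref{eq:proxy},
$$
\sum_i\mathrm{Var}\,S(i)\le\sum_i\Big(1+\sum_t\frac{(z_t(i)-m_t(i))^2}{m_t(i)}\Big)\le N+41K\sum_tV_t\ .
$$
Next, $\err(S/T)\le\err(\bar z)+\max_{u\in U}\inner{F(u),S/T-\bar z}$. The maximum is attained at one of the $4n^2$ vertices of $U$, where $\norm{F(u)}_\infty\le26$. The $S(i)$ are conditionally independent, so \eqref{eq:type} in dimension $4n^2$ bounds the conditional expectation of this maximum by
$$\cO\Big(\frac1T\Big(\log n\sum_i\mathrm{Var}\,S(i)\Big)^{1/2}\Big).$$
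We remove the conditioning, and use Jensen's inequality, \eqref{eq:move} and \eqref{eq:avg}. Since $S\ge0$, Lemma~\ref{lem:lift}(iii) gives
$$
\En\left[\gap(f^\circ,x^\circ)\,1_{\{\tau=T\}}\right]=\cO\left(\frac{\Lambda^2\sqrt n}T\right).
$$

By Markov's inequality, with probability at least $1-\frac1{20}-\frac1{10}-\frac1{10}=\frac34$, we have $\tau=T$, $\sum_tV_t\le20\Lambda$, and a gap of $\cO(\Lambda^2\sqrt n/T)$. On this event, tracking takes $\cO(L^2\log(NT)(T+N\Lambda))$ probes by Corollary~\ref{cor:chain}. Sampling takes $2T$ probes, and accumulating takes at most $N+\sum_t\norm{m_t}_1\le N+9WT$. Since $\Lambda=\cO(\log^2(nT))$ and $N\le T$, the proposition follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Suppose an algorithm succeeds with $Q$ measurements. On matrices outside $[-1,1]^{n\times n}$, we also stop it after $Q$ measurements and have it return some pair of strategies.

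\medskip\noindent\textbf{The term $n$.}
Let $\sigma=1/(40\sqrt{\log n})$ and let $\zeta$ be a standard Gaussian vector. Take $A=a\one^\top$, where $a=\sigma\zeta$ under $\Prob_0$ and $a=\sigma\zeta-e_i/2$ under $\Prob_i$. With probability $1-o(1)$ we have $\norm{\sigma\zeta}_\infty\le1/20$. Under $\Prob_i$, every $\frac1{10}$-equilibrium then has $f(i)\ge3/5$. So $\Prob_i(f(i)>1/2)\ge2/3-o(1)$, whereas $\sum_i\Prob_0(f(i)>1/2)\le1$.

A measurement of $A$ is a measurement $\inner{v,a}$. We may assume that $Q\le n$ and that the vectors $v_1,\ldots,v_Q$ are orthonormal. By the chain rule, the laws of the transcript satisfy
$$
\frac1n\sum_i\mathrm{KL}(\Prob_0\,\|\,\Prob_i)=\frac1n\sum_i\En_0\sum_{j=1}^Q\frac{v_j(i)^2}{8\sigma^2}=\frac Q{8\sigma^2n}\ .
$$
By Pinsker's inequality the left side is $\Omega(1)$. Hence
\begin{align}\label{eq:linear}
Q=\Omega(n/\log n)\ .
\end{align}

\medskip\noindent\textbf{A proximal step from a game.}
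Let $d$ be a power of two with $n/8<d\le n/4$, and set $\beta=4\sqrt{\log d}$ and $\lambda=8d\beta\epsilon$. If $\lambda>\sqrt d$, then $\sqrt n/\epsilon=\cO(n\sqrt{\log n})$ and \eqref{eq:linear} suffices. So assume $\lambda\le\sqrt d$. With $G$ as in Lemma~\ref{lem:gauss}, let
$$
B=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix}.
$$
Since $B$ is skew-symmetric, $(\lambda I+B)^{-1}$ has operator norm at most $1/\lambda$. Let $H$ be an orthogonal Hadamard matrix of order $2d$, with entries $\pm1/\sqrt{2d}$. Each entry of $HB$ is a centered Gaussian of variance $1/2$. We also use the bound, from \cite{SST},
\begin{align}\label{eq:smin}
\Prob(\sigma_{\min}(G)\le s)\le3s\sqrt d\qquad\text{for all }s>0.
\end{align}
Thus, with probability at least $0.9$, all entries of $H(\lambda I+B)$ lie in $[-\beta,\beta]$ and $\sigma_{\min}(G)\ge s_0=1/(100\sqrt d)$. Fix such a $G$.

Given a unit vector $r$, let $R=\sqrt{2d}/\lambda\ge1$. Consider the $4d\times4d$ game with rows $y\in\{\pm Re_j\}$, columns $y'\in\{\pm e_i\}$, and entries
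$$
\frac1{2R\beta}\inner{y',H\big((\lambda I+B)y-r\big)}\in[-1,1]\ .
$$
We pad it to size $n$ by duplicating actions. The entries are known affine functions of $G$, so one measurement of the game costs one measurement of $G$. The mean of a strategy of Player I ranges over the $\ell_1$ ball of radius $R$, which contains $(\lambda I+B)^{-1}r$. So the game has value zero, and an $\epsilon$-equilibrium yields $y$ with
$$
\norm{(\lambda I+B)y-r}_2\le\sqrt{2d}\cdot2R\beta\epsilon=\frac12\ .
$$
The residual can be computed with $2d$ measurements. We discard failed attempts, and after each success we repeat on the normalized residual. With $\cO((Q+d)\log d)$ measurements, this solves any system with matrix $\lambda I+B$ to relative residual $d^{-2}$, with probability at least $1-d^{-2}$.

\medskip\noindent\textbf{Solving the Gaussian system.}
Let $k=\lceil8\lambda/s_0\rceil=\cO(d)$. Given a unit vector $r$, put $y_0=0$ and compute $y_1,\ldots,y_k$ with
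$$
(\lambda I+B)y_j=\lambda y_{j-1}+r+\xi_j\ ,\qquad\norm{\xi_j}_2\le1/8\ .
$$
For $y^*=B^{-1}r$ we have $(\lambda I+B)(y_j-y^*)=\lambda(y_{j-1}-y^*)+\xi_j$. Hence $\norm{y_j}_2\le2/s_0+j/(8\lambda)$. By induction, every right-hand side $\lambda y_{j-1}+r$ has norm $\cO(d)$, so relative residual $d^{-2}$ is indeed enough. The average $\bar y$ of $y_1,\ldots,y_k$ satisfies
$$
\norm{B\bar y-r}_2\le\frac{\lambda\norm{y_k}_2}k+\frac18\le\frac12\ .
$$
Start from the right-hand side $(b,0)$, where $\norm b_2\le2\sqrt d$ with probability $1-o(1)$, and halve the residual $\cO(\log d)$ times in this way. The second half $y$ of the resulting vector has $\norm{Gy-b}_2\le d^{-14}$, and so $\norm y_2\le(2\sqrt d+1)/s_0\le d^2$.

The whole procedure succeeds with probability at least $0.9-o(1)$ and makes $\cO(k(Q+d)\log^2d)$ measurements. By Lemma~\ref{lem:gauss}, this number exceeds $d^2/13$. Since $k=\cO(1+\beta\epsilon d^{3/2})$,
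$$
Q+d=\Omega\left(\frac{\min\{d^2,\ \sqrt d/\epsilon\}}{\log^{5/2}d}\right).
$$
By \eqref{eq:linear}, $Q+d=\cO(Q\log n)$. Combining the last display with \eqref{eq:linear} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gauss}}]
Append $d$ measurements that reveal $Gy$. By Gram--Schmidt and padding, we may assume that there are exactly $Q=\lfloor d^2/12\rfloor$ measurements and that they are orthonormal. The answers are then independent standard Gaussians. Let $\cT$ be the $\sigma$-field generated by $b$, the internal randomness and the answers, and let $\mathcal L$ be the span of the measurements. Given $\cT$, we have $G=G_0+Z$, where $G_0\in\mathcal L$ is known and $Z$ is a standard Gaussian on $\mathcal L^\perp$. Also, $\norm{G_0}_F^2$ has the $\chi^2_Q$ law.

\medskip\noindent\textbf{The determinant has a small conditional mean.}
Given $\cT$, let $Y,Y'$ be standard Gaussians on $\mathcal L$, independent of each other and of $Z$. Let $\mathrm i=\sqrt{-1}$. For any fixed complex matrix $X$,
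$$
\En\det(X+Z+Y')=\det X\qquad\text{and}\qquad\En\det(X+Y'+\mathrm iY)=\det X\ .
$$
The first identity holds because $Z+Y'$ has independent centered entries. The second holds because the law of $Y'+\mathrm iY$ is invariant under multiplication by unit complex numbers, and the mean of a polynomial over the unit circle is its constant term. Evaluating the mean of $\det(G_0+Z+Y'+\mathrm iY)$ in these two ways gives
$$\En[\det G\mid\cT]=\En[\det(G_0+\mathrm iY)\mid\cT]\ .$$
This is the classical representation of Hermite polynomials by imaginary Gaussians. The AM--GM inequality for singular values gives $|\det X|^2\le(\norm X_F^2/d)^d$, and $\norm{G_0+\mathrm iY}_F^2$ has the $\chi^2_{2Q}$ law. Hence, for large $d$,
\begin{align}\label{eq:det}
\En\big(\En[\det G\mid\cT]\big)^2\le d^{-d}\prod_{j=0}^{d-1}(2Q+2j)\le\left(\frac d6+2\right)^d\le\left(\frac d{2e}\right)^d\le2^{-d}\,d!\ .
\end{align}

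\medskip\noindent\textbf{Both signs remain possible.}
Let $D=\det G/\sqrt{d!}$. Recall that $(\det G)^2$ is distributed as a product of independent $\chi^2_1,\ldots,\chi^2_d$ variables. So $\En D^2=1$. The reciprocal of the product of the last $d-2$ factors has mean $1/(d-2)!$, and the product of the first two exceeds $d^{-1/2}$ with probability $1-o(1)$. By Markov's inequality, $(\det G)^2\ge(d-2)!/d$ with probability $1-o(1)$, and then $|D|\ge d^{-3/2}$.

Using \eqref{eq:det} and Markov's inequality again, we find an event $\mathcal G\in\cT$ of probability $1-o(1)$ on which
$$
\En[D^2\mid\cT]\le d,\qquad\En\big[|D|\mid\cT\big]\ge\tfrac12d^{-3/2},\qquad\big|\En[D\mid\cT]\big|\le\tfrac14d^{-3/2}\ .
$$
On $\mathcal G$, the positive and negative parts of $D$ both have conditional mean at least $d^{-3/2}/8$. By Cauchy--Schwarz, each sign has conditional probability at least $d^{-4}/64$.

\medskip\noindent\textbf{Near-singularity remains possible.}
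Let $\mu=d^{-14}$ and condition on a transcript in $\mathcal G$. Let $Z'$ be an independent copy of $Z$, and put $G_\phi=G_0+Z\cos\phi+Z'\sin\phi$ for $\phi\in[0,\pi/2]$. Every matrix on this path has the conditional law of $G$. With probability at least $(d^{-4}/64)^2-2e^{-d^2/2}\ge d^{-9}$, the determinants at the two endpoints have opposite signs and $\norm Z_F,\norm{Z'}_F\le2d$. Then the smallest singular value vanishes somewhere on the path and is $4d$-Lipschitz in $\phi$. So it is at most $\mu$ on an interval of length $\mu/(4d)$. Averaging over $\phi$ gives
\begin{align}\label{eq:sing}
\Prob(\sigma_{\min}(G)\le\mu\mid\cT)\ge\mu\,d^{-11}\qquad\text{on }\mathcal G\ .
\end{align}

Let $\mathcal S\in\cT$ be the event in the statement, and let $u$ be a unit left singular vector of $G$ for $\sigma_{\min}(G)$. If $\mathcal S$ holds and $\sigma_{\min}(G)\le\mu$, then $|\inner{u,b}|\le\mu(1+d^2)$. The variable $\inner{u,b}$ is a standard Gaussian independent of $G$. By \eqref{eq:sing} and \eqref{eq:smin},
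$$
\mu\,d^{-11}\,\Prob(\mathcal S\cap\mathcal G)\le\Prob\big(\mathcal S,\ \sigma_{\min}(G)\le\mu\big)\le3\mu\sqrt d\cdot\mu d^2\ .
$$
Thus $\Prob(\mathcal S)\le3d^{-1/2}+o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dyn}}]
In this proof $T$ is the number of rounds.

\medskip\noindent\textbf{Splitting the algorithm.}
Each player keeps her own block of the known points, and carries out tracking, sampling and accumulation on it. Consider a probe \eqref{eq:probe} by Player I. She knows the second term and the vector to the left of $A$. Player II knows $y=\sum_k\lambda_kPx_k$. The coefficients $\lambda_k$ are deterministic, so both players know $\sigma=\one^\top y=\sum_k\lambda_k$.

On the success event in the proof of Proposition~\ref{prop:upper}, all the known points have $\ell_1$ norm at most $51W$. So a number $H>0$ can be fixed in advance such that $H\ge2\norm y_1$ for every probe on that event. Let $y^-$ be the negative part of $y$. Then
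$$
q'=\frac{y^-+(H-\norm{y^-}_1)e_1}H\qquad\text{and}\qquad q=\frac{y+Hq'}{H+\sigma}
$$
are mixed strategies, and $y=(H+\sigma)q-Hq'$ with coefficients known to Player I. Four plays therefore give her the probe. Probes by Player II are symmetric. Whenever a prescription is undefined, the player uses an arbitrary strategy.

The algorithm is a fixed sequence of phases. In each phase, one player repeatedly probes one score or one difference of scores. Before each probe, and at the end of the phase, she signals whether she continues. To set this up, Player I initially draws $p_0,p_1$ uniformly from $\Delta_n$, Player II draws $q_0,q_1$, and they play $(p_0,q_0)$, $(p_1,q_0)$ and $(p_0,q_1)$. If the first payoff differs from both of the others, either player can signal in one round by choosing between her two strategies, while the other plays her first. Otherwise, almost surely, all rows of $A$ are equal or all columns are equal. Best responses to $q_0$ and $p_0$ then form an equilibrium, and $2n$ plays find them.

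The $2n$ plays $(e_i,x)$ and $(f,e_j)$ reveal $\gap(f,x)$ to both players. So they can make $\cO(\log T)$ independent runs of bounded length and keep the best. By Proposition~\ref{prop:upper}, there is an integer $\Gamma=\tO(1)$ with the following property. For each $B\ge n\Gamma$ there is a protocol of exactly $B$ plays, after which the players hold $\bar f$ and $\bar x$ and both know $\bar v=\bar f^\top A\bar x$. If $B\le T$, then with probability at least $1-T^{-4}$,
\begin{align}\label{eq:budget}
\gap(\bar f,\bar x)\le\Gamma\sqrt n/B\ .
\end{align}

\medskip\noindent\textbf{The dynamics.}
Epoch $k=0,1,\ldots$ simulates this protocol with budget $B_k=2^kn\Gamma$. In epoch $k\ge1$, let $\bar f,\bar x,\bar v$ be the outputs of the previous epoch, and let $\epsilon_k=2\Gamma\sqrt n/B_k$. In epoch $0$, let $\bar f$ and $\bar x$ be uniform.

A play $(p,q)$ of the protocol is simulated by the four pairs in
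$$
\big\{\bar f,\ \bar f+T^{-2}(p-\bar f)\big\}\times\big\{\bar x,\ \bar x+T^{-2}(q-\bar x)\big\}\ .
$$
By bilinearity, their payoffs determine $p^\top Aq$. Each pair is scheduled for $\Theta(\log T)$ rounds, and the players use the median payoff. So epoch $k$ lasts $rB_k$ rounds, where $r=\Theta(\log T)$.

We describe the safeguards of Player I; those of Player II are symmetric. On each round of an epoch $k\ge1$, independently with probability $1/(10\sqrt T)$, she \emph{audits}: instead of the scheduled strategy she plays $\bar f+T^{-1}(e_i-\bar f)$, with $i$ uniform. Let $v_t$ be the observed payoff. She records
\begin{itemize}
\item an alarm of type 1 if she did not audit and $|v_t-\bar v|>4T^{-2}$;
\item an alarm of type 2 if she audited and $v_t<\bar v-\epsilon_k/T-2T^{-2}$.
\end{itemize}
Let $k_0=C\log T$ for a large constant $C$. Once there have been more than $k_0\sqrt T$ alarms of type 1, or more than $k_0$ of type 2, she switches permanently to Exp3.P \cite{ACFS}. That algorithm plays pure actions and uses only the observed payoff. With probability at least $1-T^{-4}$, its cumulative regret against any adaptive opponent is $\cO(\sqrt{nT\log(nT)})$.

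\medskip\noindent\textbf{Both players follow.}
Consider first the dynamics with switching disabled. A round is audited by someone with probability at most $1/5$, and by both players with probability at most $1/(100T)$. By Chernoff's bound, for suitable constants, the following all hold with probability at least $1-1/T$. Every completed repetition has a majority of unaudited rounds, so the simulation is exact. Every completed epoch satisfies \eqref{eq:budget}. Each player audits at most $k_0\sqrt T$ times, and they audit simultaneously at most $k_0$ times.

If Player II does not audit, then $\norm{x_t-\bar x}_1\le2T^{-2}$. Also $[A\bar x]_i\ge\bar v-\epsilon_k$ for all $i$. So Player I records no alarm on such a round. Thus an alarm of type 1 requires an audit by the opponent, and an alarm of type 2 requires a simultaneous audit. The same holds for Player II, and nobody switches.

On a round $t$ of epoch $k\ge1$, we have $t\le2rB_k$, and each player is within $2/T$ of $\bar f$ or $\bar x$ in $\ell_1$ norm. Therefore
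$$
\gap(f_t,x_t)\le\epsilon_k+\frac4T\le\frac{4r\Gamma\sqrt n+4}t\ .
$$
Epoch $0$ has $rn\Gamma=\tO(n)$ rounds, so the gaps sum to $\tO(n)$. This sum bounds the cumulative regret of each player, which proves (i).

\medskip\noindent\textbf{Player II deviates.}
Now $\bar f$ is some mixed strategy and $\bar v$ is some number, and $x_t$ is chosen without knowledge of Player I's coins on round $t$. Consider a round of an epoch $k\ge1$ before the switch. There are three cases, and which one holds does not depend on those coins.
\begin{itemize}
\item[(a)] $|\bar f^\top Ax_t-\bar v|>6T^{-2}$. Then an alarm of type 1 occurs unless she audits, hence with probability at least $0.9$.
\item[(b)] Case (a) fails, and $[Ax_t]_i<\bar v-\epsilon_k-8/T$ for some $i$. An audit with this $i$ gives $v_t<\bar v+6T^{-2}-\epsilon_k/T-8T^{-2}$. So an alarm of type 2 occurs with probability at least $1/(10n\sqrt T)$.
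\item[(c)] Neither holds. Then $f_t^\top Ax_t-\min_i[Ax_t]_i\le\epsilon_k+16/T$.
\end{itemize}
By Chernoff's bound, with probability at least $1-T^{-4}$, only $\cO(k_0n\sqrt T)$ rounds fall under (a) or (b) before the switch. Each of these, and each round of epoch $0$, adds at most $2$ to the cumulative regret. There are $\cO(\log T)$ epochs, so the rounds under (c) add at most $16+\sum_krB_k\epsilon_k=\tO(\sqrt n)$. Adding the regret of Exp3.P gives $\tO(n\sqrt T)$, which proves (ii).

\medskip\noindent\textbf{No signals.}
Replace the protocol by the first-order dynamics of \cite[Proposition 6]{RS}, whose average strategies after $s$ iterations have gap $\cO(\log(ns)/s)$. Each iteration takes $2n$ plays on a fixed schedule. Then \eqref{eq:budget} holds with $n$ in place of $\sqrt n$, and the rest of the proof applies with $\epsilon_k=2\Gamma n/B_k$.
\end{proof}

\end{document}
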